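# The Whole Spectrum of a Graph under Interactive Edge Local Differential Privacy, with Polylogarithmic Mean and Hausdorff Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy adjacency matrix (NAM) of Guo, Zhou, Li and Luo gives private access to a few low powers of a graph's adjacency matrix. We ask how much of the entire spectrum can be learned under edge local differential privacy (edge-LDP).

We give two pure $\varepsilon$-edge LDP protocols, for $0<\varepsilon\le1$, that apply to the adjacency matrix or the Laplacian of any $n$-node graph. With high probability, *SpecList* estimates the $n$ sorted eigenvalues with mean absolute error $O(\log^2 n/\varepsilon)$, and *SpecSet* returns a set within Hausdorff distance $O(\log^{4.5}n/\varepsilon)$ of the spectrum. The errors are purely additive and need no sparsity, eigengap or incoherence assumption. Both protocols run in polynomial time and use $O(D)$ rounds, where $D\le n$ is a public degree bound.

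For adjacency matrices we prove two lower bounds on the worst-case mean error. For $n^{-1/2}\le\varepsilon\le1$, every $\varepsilon$-edge LDP protocol has error $\Omega(1/(\varepsilon\log^3n))$, so SpecList is optimal up to logarithmic factors. For $\varepsilon\le1$, every estimator that sees only an entrywise-private NAM has error $\Omega(\sqrt n/\log^6n)$.

## 1 Introduction

**Background.** In edge-LDP [18], each user holds one row of the adjacency matrix $A$ and trusts no one with it. Much of the work in this model concerns small subgraphs [3, 4, 9]. Guo et al. [6] organize that subject around matrix powers. They obtain triangles and quadrangles from powers of a noisy matrix $\hat A$, and they express the variances through Frobenius norms of powers of $A$.

Both $\operatorname{tr}A^k$ and $\|A^k\|_F^2$ are moments of the spectrum, which suggests estimating the spectrum itself. It would give all Lipschitz spectral sums at once, together with the extreme eigenvalues and the spectral gaps.

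**Existing Solutions and Their Limitations.** We know of two general routes.

The first takes the eigenvalues of $\hat A$ and has error $O(\sqrt n/\varepsilon)$ by Weyl's inequality. A better matrix release cannot repair this argument. Spectral-norm error $o(\sqrt n)$ implies Frobenius error $o(n)$, and rounding would then reveal almost every entry of $A$.

The second matches moments. With $k$ exact moments it guarantees mean error $O(D/k)$ [13]. The near-optimal counting protocols of Chen and Peng [3] treat fixed patterns, whereas polylogarithmic error by this route calls for $k$ close to $D$.

**Our Intuition.** Let $x$ have $n$ entries of size about one. Each entry of $\hat Ax$ has noise about $\sqrt n/\varepsilon$, yet the direct query $(Ax)_u$ has sensitivity only $\|x\|_\infty$. Direct queries are therefore cheap as long as the iterates stay spread out.

The power method loses this property, because it concentrates on a leading eigenvector. The Chebyshev recurrence keeps it, because it amplifies no eigenvector. A Gaussian vector stays spread out for nearly $\varepsilon D$ steps, which resolves the spectrum at scale about $1/\varepsilon$.

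This determines the bulk of the spectrum, but a single eigenvalue may remain below the noise. To find it, we repeatedly amplify those parts of the spectrum where nothing has been detected yet. Amplification of a part stops as soon as any one node shows a signal there. This rule keeps the iterates bounded even when eigenvectors are localized.

**Our Contribution.** For $0<\varepsilon\le1$ we obtain the following.

- **Estimating all eigenvalues.** With high probability, for every $t>0$, SpecList errs by more than $t$ on at most $n(\Delta/t)^2$ eigenvalues, where $\Delta=O(\log^2n/\varepsilon)$ (Theorem 4).
- **Missing no eigenvalue.** With high probability, every eigenvalue is within $O(\log^{4.5}n/\varepsilon)$ of a point reported by SpecSet, and conversely (Theorem 6).
- **Determining the optimal rate.** For adjacency matrices and $\varepsilon\ge n^{-1/2}$, the minimax mean error with unrestricted interaction is $1/\varepsilon$ up to factors polylogarithmic in $n$ (Theorems 4 and 7).
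- **Separating from the NAM.** No post-processing of an entrywise-private NAM has worst-case mean error $o(\sqrt n/\log^6n)$ (Theorem 8).

To our knowledge, these are the first polylogarithmic bounds for the whole spectrum in the local model. They have two limitations. The protocols use many rounds. Also, SpecSet does not report multiplicities, so we do not claim polylogarithmic error at every index of the sorted list.

## 2 Related Work

**Non-private Spectrum Estimation.** Estimating Chebyshev moments with random vectors is the kernel polynomial method [22]. Braverman, Krishnan and Musco [2] showed that it tolerates inexact matrix–vector products, and they recovered the density by linear programming. SpecList follows this outline. Musco et al. [17] proved sharp Wasserstein bounds for noisy Chebyshev moments and applied them to centrally private synthetic data. Our Lemma 1 is a relative of their bound that controls the whole tail of the errors.

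Moment-matched priors are a standard tool for lower bounds [13], and Jin et al. [10] used cycles of two lengths for this purpose. Thépaut and Verzelen [20] determined the rate for estimating singular values under Gaussian noise. Theorem 8 is an analogue of their lower bound for unweighted graphs.

**Private Spectrum Estimation.** A trusted curator can perturb the eigenvalues directly [8] or release an approximating graph [5, 15]. The private power method [7] has guarantees that depend on eigengaps and coherence. Under edge-LDP, noisy matrix–vector products have been used for walk counts [1] and clustering [19].

To obtain pure privacy with Gaussian-sized noise, we use the method of Zou [23]: perturb the input very sparsely, and bound the curvature of the log-likelihood. Chen and Peng [3] also give a pure replacement for Gaussian releases in the local model. We include a short proof of the version we need and claim no novelty for it. Clamping queries built from noisy data follows [6].

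## 3 Preliminaries

### 3.1 Notations

Let $G$ be a simple undirected graph on $[n]$ with adjacency matrix $A$. User $u$ holds row $\mathbf a_u$. Throughout, $n$ exceeds an absolute constant, $0<\varepsilon\le1$, and $L=\ln n$. All implicit constants are absolute, and $\|\cdot\|$ is the spectral norm.

Let $D\in[1,n]$ be a public bound on the maximum degree. The choice $D=n$ is always valid, and privacy will hold even if the bound is false.

Let $M$ be either $A$ or the Laplacian of $G$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then $\|M\|\le2D$. Put
$$\bar M=M/(4D),\qquad \Theta=\arccos\bar M .$$
The eigenvalues $\theta_1\le\dots\le\theta_n$ of $\Theta$ lie in $I=[\pi/3,2\pi/3]$, and $\lambda_j=4D\cos\theta_j$.

### 3.2 Local Differential Privacy on Graphs

A data collector exchanges messages with the users for finitely many rounds. Users may keep private state.

**Definition 1** ($\varepsilon$-edge LDP). *A protocol provides $\varepsilon$-edge LDP if, for every user and every sequence of messages sent to that user, changing one bit of the user's list changes the probability (or density) of any sequence of replies by a factor of at most $e^\varepsilon$.*

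This is the fully interactive form [11] of the definition in [6, 18]. It includes protocols built by sequential composition. An edge appears in two lists, so the whole transcript is $2\varepsilon$-private for that edge.

### 3.3 Utility Metrics

The *mean error* of $\hat\lambda\in\mathbb R^n$ is $\frac1n\sum_j|\hat\lambda_j-\lambda_j|$. The *Hausdorff error* of a finite set $\hat S\subset\mathbb R$ is the least $t$ such that every eigenvalue is within $t$ of $\hat S$ and every point of $\hat S$ is within $t$ of an eigenvalue. Running times assume exact real arithmetic and sampling.

## 4 Noisy Chebyshev Recurrence

Section 4.1 defines the object that replaces powers of the NAM. Section 4.2 generates it privately. All proofs are in Appendix A.

### 4.1 Definition and Properties

**Definition 2** (Noisy Chebyshev recurrence). *A run of length $K$ from $x_0\in\mathbb R^n$ is the sequence*
$$x_1=\bar Mx_0+\xi_1,\qquad x_{k+1}=2\bar Mx_k-x_{k-1}+\xi_{k+1}\quad(1\le k<K),$$
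*where the $\xi_k\sim N(0,I_n)$ are independent of each other and of $x_0$. A filter is a real function $f(\theta)=\sum_{k=0}^Kf_k\cos k\theta$. Its output on the run is $f[x_0]=\sum_kf_kx_k$.*

One run gives the outputs of all filters.

**Theorem 1.** *Let $1\le K\le n$ and $V=C_0KL^2$, where $C_0\ge1$ is a suitable absolute constant.*

1. *$x_k-\cos(k\Theta)x_0$ is a centered Gaussian vector, independent of $x_0$, with covariance at most $\frac43kI_n$.*
2. *$f[x_0]-f(\Theta)x_0$ is a centered Gaussian vector, independent of $x_0$, with covariance $N_f(\Theta)$ for a function $N_f\ge0$ on $I$.*
3. *If filters $g_i$ satisfy $\sum_i|g_i|\le\beta$ pointwise, then $\sum_iN_{g_i}\le\beta^2V$ on $I$.*

### 4.2 Generating the Recurrence

Let $h=\lceil10L/\varepsilon\rceil$. At the start of the protocol, each user $u$ draws one secret vector $\zeta_u\in(h\mathbb Z)^n$ with probability proportional to $\exp(-\varepsilon\|\zeta_u\|_1/2)$. The same vector is used in every call to Algorithm 1.

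> **Algorithm 1: GNCR**
>
> **Input:** public vector $x_0$, length $K$, threshold $b$. Put $x_{-1}=0$, $\gamma_0=1$, and $\gamma_k=2$ for $k\ge1$.
>
> For $k=0,\dots,K-1$:
> 1. The collector broadcasts $x_k$.
> 2. User $u$ clamps its entries to $[-b,b]$, obtaining $y$. The user sets $q(v)=y(v)$ for the adjacency matrix, or $q(v)=y(u)-y(v)$ for the Laplacian.
> 3. User $u$ uploads $z(u)=\frac{\gamma_k}{4D}\langle\mathbf a_u+\zeta_u,q\rangle+N(0,1)$.
> 4. The collector sets $x_{k+1}=z-x_{k-1}$.

**Theorem 2.** *Suppose a protocol accesses the graph only through calls to GNCR, with lengths $K_i$ and thresholds $b_i$ fixed in advance, and*
$$\sum_iK_ib_i^2\le\frac{(\varepsilon D)^2}{11L}.\tag{1}$$
*Then it provides $\varepsilon$-edge LDP, even if the starting vectors are chosen adaptively. All $\zeta_u$ vanish with probability at least $1-2n^{-3}$.*

The *ideal execution* of a protocol uses the same Gaussian variables, sets every $\zeta_u=0$, and omits clamping. Its runs obey Definition 2. If all $\zeta_u$ vanish and no ideal iterate exceeds its threshold, the real and ideal executions coincide.

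## 5 Spectrum Estimation

### 5.1 The Sorted-List Algorithm

We estimate the moments $\mu_k=\sum_j\cos k\theta_j$. An error in a low moment can move eigenvalues a long way, so low moments must be more accurate. Short runs cost little privacy, and Algorithm 2 repeats them more often.

If $\varepsilon D<33L^{3/2}$, the algorithm outputs zeros. Otherwise let $K=2^s$ be the largest power of two not exceeding $\varepsilon D/(33L^{3/2})$.

> **Algorithm 2: SpecList**
>
> 1. For $i=0,\dots,s$, perform $4^{s-i}$ runs of length $2^i$ with threshold $7\sqrt{2^iL}$. Start each from a fresh $x_0\sim N(0,2^iI_n)$. All runs proceed in parallel.
> 2. For $2^{i-1}<k\le2^i$, let $\hat\mu_k$ be the average of $2^{-i}\langle x_0,x_k\rangle$ over the runs at level $i$.
> 3. Take a grid in $I$ with $O(n^2)$ points and spacing at most $n^{-2}$. By linear programming, find a nonnegative measure $\nu$ of mass $n$ on the grid that minimizes $\max_{1\le k\le K}\frac1k\left|\int\cos k\theta\,d\nu-\hat\mu_k\right|$.
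> 4. Set $\hat\theta_j=\min\{\theta:\nu([0,\theta])\ge j-\frac12\}$. **Return** $\hat\lambda_j=4D\cos\hat\theta_j$.

**Theorem 3.** *SpecList provides $\varepsilon$-edge LDP. It uses $O(D)$ rounds and polynomial time.*

**Theorem 4.** *There is $\Delta=O(L^2/\varepsilon)$ such that, on every graph of maximum degree at most $D$, with probability at least $1-1/n$,*
$$\#\{j:|\hat\lambda_j-\lambda_j|>t\}\le n(\Delta/t)^2\qquad\text{for all }t>0.\tag{2}$$
*On this event the mean error is at most $2\Delta$, and the root mean square error is at most $\Delta\sqrt{1+L}$.*

One execution therefore estimates $\frac1n\operatorname{tr}\varphi(M)$ within $2\Delta$ for all 1-Lipschitz functions $\varphi$ simultaneously.

### 5.2 The Set Algorithm

Bound (2) allows a few eigenvalues to be badly misplaced. Algorithm 3 locates every one of them.

Let $m=\lfloor c\,\varepsilon D/L^{9/2}\rfloor$ for a small absolute constant $c$. If $m=0$, output $\{0\}$. Otherwise put
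$$w=\pi/m,\qquad p=\lceil3L\rceil,\qquad K=3mp,\qquad R=\lceil200L\rceil,$$
and take $V$ from Theorem 1.

Divide $[0,\pi]$ into *windows* $J_i=[(i-1)w,iw]$ for $i\in[m]$. Let $X\in[-\pi,\pi]$ have density proportional to
$$P(x)=\left(\frac{\sin(3mx/2)}{3m\sin(x/2)}\right)^{2p},$$
and define
$$g_i(\theta)=\Pr[\theta+X\in J_i\cup(-J_i)\bmod2\pi].$$
Since $P$ is an even trigonometric polynomial of degree at most $K$, the $g_i$ are filters. They are nonnegative and sum to one.

> **Algorithm 3: SpecSet**
>
> Every run has length $K$ and threshold $60\sqrt{VL}$. Initially all windows are unmarked.
>
> 1. Perform $R$ runs from the zero vector. Let $E_*(i,v)$ be the average of $(g_i[0])_v^2$.
> 2. For $t=0,\dots,p-1$:
>    - Repeat $R$ times with fresh Gaussians: draw $y_0\sim N(0,I_n)$, compute $y_{s+1}=f^{(s)}[y_s]$ by a new run for each $s<t$, and perform one more run from $y_t$.
>    - Let $E_t(i,v)$ be the average of $(g_i[y_t])_v^2$ over the repetitions.
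>    - Mark window $i$ if $E_t(i,v)>4E_*(i,v)+1$ for some node $v$.
>    - Set $f^{(t)}=2\sum_{i\text{ unmarked}}g_i$.
> 3. **Return** $\hat S=\{4D\cos((i-\frac12)w):i\text{ marked}\}$.

Step 1 measures a separate noise level for each window and node. At any node these levels sum to at most $V$, by Theorem 1. An unmarked window carries signal of at most the order of its own noise level, plus a constant. All unmarked windows together can therefore be amplified safely.

**Theorem 5.** *SpecSet provides $\varepsilon$-edge LDP. It uses $O(D)$ rounds and polynomial time.*

**Theorem 6.** *On every graph of maximum degree at most $D$, with probability at least $1-1/n$, the Hausdorff error of $\hat S$ is $O(L^{9/2}/\varepsilon)$.*

In particular, SpecSet finds every spectral gap wider than a constant multiple of this bound, wherever the gap lies.

## 6 Theoretical Analysis

In this section $M=A$.

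### 6.1 Lower Bound for All Protocols

**Theorem 7.** *Let $n^{-1/2}\le\varepsilon\le1$. For every $\varepsilon$-edge LDP protocol, with any finite number of rounds, there is a graph on which its mean error is $\Omega(1/(\varepsilon L^3))$ with probability at least $1/3$.*

The difficulty is that both endpoints see each edge, so the users' inputs are dependent. We plant a correlation $\rho$ between two rows and show that the transcript distribution stays bounded in $\ell_1$ when $\rho$ is complex. It is then close to a low-degree polynomial in $\rho$, and moment matching applies.

### 6.2 Lower Bound for the Noisy Adjacency Matrix

Call $\hat A$ *entrywise private* if its entries above the diagonal are generated independently, each by an $\varepsilon$-private mechanism applied to the corresponding bit. This covers the randomized-response and Laplace constructions of [6].

**Theorem 8.** *Let $0<\varepsilon\le1$. For every estimator that sees only an entrywise-private $\hat A$, there is a graph on which its mean error is $\Omega(\sqrt n/L^6)$ with probability at least $1/3$.*

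Outputting zeros already has mean error at most $\|A\|_F/\sqrt n\le\sqrt n$. In the worst case, the NAM improves on this by at most logarithmic factors.

### 6.3 Theoretical Comparison

| Method | Model | Mean error | Hausdorff error |
|---|---|---|---|
| Laplace noise on eigenvalues | central | $O(1/\varepsilon)$ | $O(L/\varepsilon)$ |
| Eigenvalues of the NAM | local, one round | $O(\sqrt n/\varepsilon)$ | $O(\sqrt n/\varepsilon)$ |
| Any estimator from an entrywise-private NAM | local, one round | $\Omega(\sqrt n/L^6)$ | – |
| **SpecList** | local, $O(D)$ rounds | $O(L^2/\varepsilon)$ | – |
| **SpecSet** | local, $O(D)$ rounds | – | $O(L^{9/2}/\varepsilon)$ |
| Any protocol, $\varepsilon\ge n^{-1/2}$ | local, any rounds | $\Omega(1/(\varepsilon L^3))$ | – |

## 7 Conclusion

Interaction lets an untrusted collector learn the spectrum of any graph with polylogarithmic mean and Hausdorff error at constant $\varepsilon$. The noisy adjacency matrix alone leaves mean error near $\sqrt n$.

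Two questions remain open. Do polylogarithmically many rounds suffice? Can $\max_j|\hat\lambda_j-\lambda_j|$ also be made polylogarithmic?

## A Proof of Statements

### A.1 Proof of Theorem 1

Let $U_k(\theta)=\sin((k+1)\theta)/\sin\theta$. Both $\cos k\theta$ and $U_k(\theta)$ satisfy the recurrence $t_{k+1}=2t_k\cos\theta-t_{k-1}$. By induction,
$$x_k=\cos(k\Theta)x_0+\sum_{j=1}^kU_{k-j}(\Theta)\xi_j .$$
Since $U_k^2\le4/3$ on $I$, part 1 follows. Part 2 holds with
$$N_f=\sum_{j=1}^KH_j^2,\qquad H_j=\sum_{k=j}^Kf_kU_{k-j}.$$

For part 3, $H_j(\theta)\sin\theta$ is the imaginary part of $e^{\mathrm i(1-j)\theta}\sum_{k=j}^Kf_ke^{\mathrm ik\theta}$. Moreover,
$$\sum_{k=j}^Kf_ke^{\mathrm ik\theta}=\frac1\pi\int_{-\pi}^{\pi}f(\theta-x)\sum_{k=j}^Ke^{\mathrm ikx}\,dx .$$
The inner sum has modulus at most $\min(K,\pi/|x|)$. Hence $|H_j|=O(L\|f\|_\infty)$ on $I$, and $N_f\le V\|f\|_\infty^2$.

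Apply this to $f=\sum_i\sigma_ig_i$ with independent uniform signs $\sigma_i$. Since $N_f(\theta)$ is a quadratic form in $f$, averaging over the signs gives $\sum_iN_{g_i}\le\beta^2V$. ∎

### A.2 Proof of Theorem 2

Fix a user and all messages sent to and from that user. Let $q_t$ be the queries, including the factor $\gamma_k/(4D)$, and let $z_t$ be the replies. A query in a call with threshold $b$ has entries of modulus at most $b/D$. By (1), every coordinate $v$ satisfies
$$\kappa:=\sum_tq_t(v)^2\le\frac{\varepsilon^2}{11L}\le\frac\varepsilon h .$$

Up to a constant factor, the density of the replies is
$$p(\mathbf a)=\mathbb E_\zeta\exp\Big(-\tfrac12\sum_t(z_t-\langle\mathbf a+\zeta,q_t\rangle)^2\Big),$$
which is defined for all real $\mathbf a$. Put $F(s)=\ln p(\mathbf a+se_v)$.

The function $F(s)+\kappa s^2/2$ is convex, being the logarithm of a mixture of exponentials of affine functions. Shifting $\zeta$ by $\pm he_v$ shows that $F(\pm h)\le F(0)+\varepsilon h/2$. Therefore
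$$F(\pm1)\le\Big(1-\frac1h\Big)F(0)+\frac1h\Big(F(\pm h)+\frac{\kappa h^2}2\Big)\le F(0)+\frac\varepsilon2+\frac{\kappa h}2\le F(0)+\varepsilon .$$
This is the condition in Definition 1.

Finally, each of the $n^2$ coordinates of the $\zeta_u$ is nonzero with probability at most $2e^{-\varepsilon h/2}\le2n^{-5}$. ∎

### A.3 Proof of Theorem 3

Since $s+1\le2L$, the left side of (1) is
$$\sum_{i=0}^s4^{s-i}\cdot2^i\cdot49\cdot2^iL\le98K^2L^2\le\frac{(\varepsilon D)^2}{11L}.$$
Theorem 2 applies. There are $K\le D$ rounds and at most $2K^2$ queries per user, and the linear program has polynomial size. ∎

### A.4 Lemma 1

**Lemma 1.** *Let $\mu$ be the counting measure of $\theta_1\le\dots\le\theta_n$ in $I$. Let $\nu$ be a nonnegative measure of mass $n$ on $I$, with quantiles $\hat\theta_j$ as in Algorithm 2. Suppose $\delta\ge1/K$ and*
$$\Big|\int\cos k\theta\,d(\mu-\nu)\Big|\le\sqrt n\,\delta k\qquad(1\le k\le K).$$
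*Then $\#\{j:|\hat\theta_j-\theta_j|>\ell\}=O(n\delta^2/\ell^2)$ for all $\ell>0$.*

*Proof.* On $[0,\pi]$ define
$$F(\theta)=(\mu-\nu)([0,\theta]),\qquad F_0(\theta)=\#\{j:\theta_j\le\theta\}-\#\{j:\hat\theta_j\le\theta\}.$$
Then $F_0$ is integer-valued and $|F-F_0|\le1/2$. Wherever $F_0\ne0$, the function $F$ has the same sign and $|F|\ge|F_0|/2$. Integration by parts gives
$$\Big|\int_0^\pi F(\theta)\sin k\theta\,d\theta\Big|\le\sqrt n\,\delta\qquad(1\le k\le K).\tag{3}$$

Let $I_j$ be the half-open interval between $\theta_j$ and $\hat\theta_j$, and give it the sign of $\hat\theta_j-\theta_j$. Both lists are sorted, so $F_0$ has that sign on $I_j$. Intervals of opposite signs are therefore disjoint, and $|F_0|=\sum_j\mathbf 1_{I_j}$.

Put $W=\sum_j|I_j|$. Call $I_j$ *long* if $|I_j|>\ell$, and let $S$ be the sum of the lengths of the long intervals.

*A test function.* For a long interval let $\tau_j(\theta)=\min\{1,\operatorname{dist}(\theta,I_j^c)/\ell\}$, so that $\int\tau_j\ge|I_j|/4$. Let $\psi$ be the maximum of the $\tau_j$ over positive long intervals, minus the maximum over negative ones. An empty maximum is zero. Then
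$$\int F\psi\ge\frac12\int|F_0||\psi|\ge\frac S8 .$$

We have $|\psi|\le1$ and $|\psi'|\le1/\ell$, and the support of $\psi$ has measure at most $S$. Extend $\psi$ to an odd $2\pi$-periodic function $\sum_k\psi_k\sin k\theta$. By Cauchy–Schwarz and Parseval,
$$\sum_k|\psi_k|\le\Big(\sum_k(1+k^2\ell^2)\psi_k^2\Big)^{1/2}\Big(\sum_{k\ge1}\frac1{1+k^2\ell^2}\Big)^{1/2}=O\big(\sqrt{S/\ell}\big).$$

*Smoothing.* The Jackson kernel is an even trigonometric polynomial of degree at most $K$. It is a probability density on $[-\pi,\pi]$ with first absolute moment $O(1/K)$. Let $\tilde\psi$ be its convolution with $\psi$. Then $\tilde\psi$ is a sine polynomial of degree at most $K$, its coefficients have modulus at most $|\psi_k|$, and
$$\|\psi-\tilde\psi\|_\infty=O(\delta/\ell),\qquad\|\psi-\tilde\psi\|_1=O(\delta S/\ell).$$
Write
$$F\psi=F\tilde\psi+F_0(\psi-\tilde\psi)+(F-F_0)(\psi-\tilde\psi).$$
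Using (3) for the first term, we get
$$S\le C_1\Big(\delta\sqrt{nS/\ell}+\frac{\delta W}\ell+\frac{\delta S}\ell\Big).$$
For $\ell\ge2C_1\delta$ this implies
$$S\le C_2\,\frac{n\delta^2+\delta W}\ell .\tag{4}$$

*Conclusion.* First take $\ell=2\max(C_1,C_2)\delta$. Then
$$W\le n\ell+S\le n\ell+\frac{n\delta+W}2,$$
so $W=O(n\delta)$. Now (4) gives $S=O(n\delta^2/\ell)$ for every $\ell\ge2C_1\delta$, and there are at most $S/\ell$ long intervals. For smaller $\ell$, the trivial bound $n$ suffices. ∎

### A.5 Proof of Theorem 4

If the algorithm outputs zeros, every error is at most $2D=O(L^{3/2}/\varepsilon)$, which implies (2). Otherwise consider the ideal execution.

*Clamping.* By Theorem 1, each coordinate of an iterate at level $i$ is centered Gaussian with variance at most $3\cdot2^i$. It exceeds its threshold with probability at most $2n^{-8}$. At most $2n^3$ coordinates are broadcast. With Theorem 2, the real and ideal executions agree with probability $1-O(n^{-3})$.

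*Moments.* Fix $k$ at level $i$, and let $r=4^{s-i}\ge K^2/(4k^2)$. One run contributes a variable distributed as
$$g^\top\cos(k\Theta)g+g^\top Bg',$$
where $g,g'$ are independent standard Gaussian vectors and $\|B\|^2\le4/3$.

Thus $\hat\mu_k$ is a Gaussian quadratic form with mean $\mu_k$. Its symmetric matrix has spectral norm at most $2/r$ and squared Frobenius norm at most $2n/r$. By the Hanson–Wright inequality [21, Theorem 6.2.1], with probability at least $1-2n^{-4}$,
$$|\hat\mu_k-\mu_k|=O\big(\sqrt{nL/r}+L/r\big)=O\big(\sqrt{nL}\,k/K\big).$$
Take a union bound over $k$.

*Recovery.* Rounding the true angles to the grid changes $\mu_k$ by at most $k/n\le k/K$. The optimum of the linear program is therefore $O(\sqrt{nL}/K)$. By the triangle inequality, Lemma 1 applies with $\delta=O(\sqrt L/K)$. Since $|\hat\lambda_j-\lambda_j|\le4D|\hat\theta_j-\theta_j|$ and $D/K\le66L^{3/2}/\varepsilon$, we obtain (2).

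By (2), the $j$-th largest error is at most $\Delta\sqrt{n/j}$. Summing these bounds, and their squares, gives the last two claims. ∎

### A.6 Proof of Theorem 5

There are $O(Rp^2)=O(L^3)$ runs, on a fixed schedule. Each contributes $3600KVL=O(K^2L^3)$ to (1). The total is
$$O(K^2L^6)=O(m^2L^8)=O(c^2\varepsilon^2D^2/L),$$
so (1) holds for small $c$.

Repetitions proceed in parallel, giving $O(p^2K)=O(D)$ rounds. The filter coefficients can be computed in polynomial time by expanding $P$. ∎

### A.7 Proof of Theorem 6

If $m=0$, the error is at most $2D=O(L^{9/2}/\varepsilon)$. Otherwise $m\le K\le V\le n$, and we consider the ideal execution.

*Localization.* Call window $i$ *near* $\theta\in[0,\pi]$ if $\operatorname{dist}(\theta,J_i)\le w$. At most four windows are near any $\theta$.

For $w\le|x|\le\pi$ we have $P(x)\le9^{-p}$. The mean of $P$ is at least $1/(2K+1)$, because $P(0)=1$ and no Fourier coefficient of a nonnegative function exceeds its mean. Hence
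$$\sum_{i\text{ not near }\theta}g_i(\theta)\le\Pr[|X|>w]\le(2K+1)9^{-p}\le n^{-5}.\tag{5}$$

*Covariances.* Condition on everything before stage $t$. In stage $t$, the copies of $y_s$ for $s\le t$ are centered Gaussian with covariance $c_s(\Theta)$, where
$$c_0=1,\qquad c_{s+1}=(f^{(s)})^2c_s+N_{f^{(s)}}.$$
We use this recursion to define $c_p$ as well. Since $0\le f^{(s)}\le2$ and $N_{f^{(s)}}\le4V$,
$$0\le c_s\le3V4^s\le n^6\quad\text{on }I\qquad(s\le p).\tag{6}$$

Define the signal and the noise level by
$$\sigma_t(i,v)=\big[(g_i^2c_t)(\Theta)\big]_{vv},\qquad\omega(i,v)=\big[N_{g_i}(\Theta)\big]_{vv}.$$
Theorem 1 gives $\sum_i\omega(i,v)\le V$ for every $v$.

The statistics $E_*(i,v)$ and $E_t(i,v)$ each average $R$ independent squared Gaussians, with variances $\omega$ and $\sigma_t+\omega$ respectively. Each statistic lies between $1/2$ and $3/2$ times that variance, except with probability $2e^{-R/32}$. With probability at least $1-n^{-3}$, all of them are accurate in this sense. For accurate statistics,
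$$\begin{aligned}
\text{the test marks }i\text{ at stage }t&\ \Longrightarrow\ \sigma_t(i,v)>2/3\text{ for some }v,\\
i\text{ is unmarked after stage }t&\ \Longrightarrow\ \sigma_t(i,v)\le11\,\omega(i,v)+2\text{ for all }v.
\end{aligned}\tag{7}$$

*The iterates stay bounded.* By (5) and Cauchy–Schwarz with five terms,
$$(f^{(t)})^2\le20\sum_{i\text{ unmarked}}g_i^2+20n^{-10}.$$
Multiply by $c_t$, evaluate at $\Theta$, and take a diagonal entry. Using (6) and (7),
$$[c_{t+1}(\Theta)]_{vv}\le20(11V+2m)+20n^{-4}+4V\le265V.\tag{8}$$

Suppose all statistics before stage $t$ were accurate. Then the bound (8) holds for $c_0,\dots,c_t$. Since $c_s\cos^2k\theta\le c_s$, every coordinate of every iterate in stage $t$ has conditional variance at most $265V+\frac43K\le267V$. The same bound holds for the runs from zero.

Such a coordinate exceeds $60\sqrt{VL}$ with probability at most $2n^{-6}$, and there are $O(n^2L^3)$ coordinates. Together with Theorem 2, this shows that with probability at least $1-1/n$ all statistics are accurate and the two executions agree. Assume this event.

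*No false reports.* If window $i$ is near no $\theta_j$, then (5) and (6) give $\sigma_t(i,v)\le n^{-4}$ for all $t$ and $v$. By (7), it is never marked.

*No missed eigenvalues.* Suppose no window near $\theta_j$ is ever marked. By (5), $f^{(t)}(\theta_j)\ge2(1-n^{-5})\ge\sqrt3$ for every $t<p$. Hence
$$\operatorname{tr}c_p(\Theta)\ge c_p(\theta_j)\ge3^p\ge n^3.$$
But (8) gives $\operatorname{tr}c_p(\Theta)\le265nV\le265n^2$, a contradiction.

The center of a window near $\theta_j$ is within $3w/2$ of $\theta_j$. The Hausdorff error is therefore at most $6Dw=O(L^{9/2}/\varepsilon)$. ∎

### A.8 Tools for the Lower Bounds

We write sums over transcripts $z$. For continuous messages, read densities and integrals.

**Two priors.** For $K\ge12$ and $b\in\{0,1\}$, let $\alpha_b$ be the law of $\cos(\pi(2j+b)/K)$, with $j$ uniform in $\{0,\dots,K-1\}$. Equally spaced angles integrate trigonometric polynomials of degree below $K$ exactly. So $\alpha_0$ and $\alpha_1$ have the same moments of degree below $K$.

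Each $\alpha_b$ gives mass at least $1/6$ to $[-1/2,1/2]$. Its atoms there are at distance at least $1/K$ from the support of $\alpha_{1-b}$, since the angles differ by at least $\pi/K$.

Let $\pi_b$ be the image of $\alpha_b$ under $x\mapsto(1+x)/8$. It is supported on $[0,1/4]$. Call $\rho$ *good* if it lies in $[1/16,3/16]$ and is at distance at least $1/(8K)$ from $\operatorname{supp}\pi_1$. A draw from $\pi_0$ is good with probability at least $1/6$.

**Lemma 2.** *Suppose each $P_\rho(z)$ is a polynomial in $\rho$, and $\sum_z|P_\rho(z)|\le C$ for all complex $\rho$ with $|\rho|=1/2$. Then*
$$\sum_z\Big|\int P_\rho(z)\,d(\pi_0-\pi_1)(\rho)\Big|\le C\,2^{1-K}.$$

*Proof.* Write $P_\rho(z)=\sum_kp_k(z)\rho^k$. Cauchy's formula gives $\sum_z|p_k(z)|\le C2^k$. The $k$-th moments of the priors agree for $k<K$ and differ by at most $4^{-k}$ otherwise. Sum over $k\ge K$. ∎

**Lemma 3.** *Suppose two distributions on graphs induce transcript laws at total variation distance $o(1)$. Let $\varphi$ be 1-Lipschitz. Suppose $\sum_j\varphi(\lambda_j)$ is at most $\gamma$ with probability at least $0.9$ under one distribution, and at least $\gamma+\Gamma$ with probability at least $0.9$ under the other. Then on some graph the mean error is at least $\Gamma/(2n)$ with probability at least $1/3$.*

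*Proof.* Test the two distributions by comparing $\sum_j\varphi(\hat\lambda_j)$ with $\gamma+\Gamma/2$. The two error probabilities sum to at least $1-o(1)$. An error requires either an exceptional graph or $\sum_j|\hat\lambda_j-\lambda_j|\ge\Gamma/2$. The latter therefore has probability at least $0.4-o(1)$ under one of the distributions. ∎

**Rank-one changes.** Let $s_j$ denote singular values in decreasing order, and let $E$ have rank one. For $j\ge2$, both $s_j(Y+E)$ and $s_j(Y)$ lie in $[s_{j+1}(Y),s_{j-1}(Y)]$. If $\varphi$ is 1-Lipschitz with values in $[0,\tau]$, telescoping gives
$$\Big|\sum_j\varphi(s_j(Y+E))-\sum_j\varphi(s_j(Y))\Big|\le\tau+2\|Y\|.\tag{9}$$

### A.9 Proof of Theorem 7

By convexity of total variation, we may fix the collector's randomness when bounding it. The probability of a transcript then factors as $\prod_uf_u(z;\mathbf a_u)$. Changing one bit of $\mathbf a_u$ changes $f_u$ by a factor of at most $e^\varepsilon$. The product sums to one over $z$ for *every* tuple of lists, including tuples that do not come from a graph.

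**Case 1: $\varepsilon>L^{-2}$.** It suffices to prove a bound of $\Omega(1/L)$.

Let $K=2\lceil CL\rceil$ for a large constant $C$. A gadget consists of $K$ pairs of nodes arranged in a ring. Consecutive pairs are joined by a parallel matching (sign $+$) or a crossed matching (sign $-$). Odd-numbered links are parallel. The signs of the $K/2$ even-numbered links are uniform subject to a prescribed product. Product $+$ gives two $K$-cycles, and product $-$ gives one $2K$-cycle.

Fix all edges outside one gadget. Each even link $l$ is seen by its own four users, and its sign affects two bits of each list. Let $w_l^\pm(z)$ be the product of their four factors. The ratio of $w_l^+$ to $w_l^-$ lies between $e^{-8}$ and $e^8$, so
$$|w_l^+-w_l^-|\le\tanh(4)\,(w_l^++w_l^-).$$
If $f_{\rm out}$ is the product of the remaining factors, the two transcript laws are
$$f_{\rm out}\Big(\prod_l\frac{w_l^++w_l^-}2\pm\prod_l\frac{w_l^+-w_l^-}2\Big).$$
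Their total variation distance is at most $\tanh(4)^{K/2}\le n^{-2}$. This is an XOR argument in the style of [16].

Take $\lfloor n/(2K)\rfloor$ independent gadgets, all with product $+$ or all with product $-$, and leave the other nodes isolated. Changing one gadget at a time shows that the transcript laws are within $1/n$.

Let $\varphi$ be the distance to the spectrum of the $K$-cycle, which is $2\operatorname{supp}\alpha_0$. Half the eigenvalues of the $2K$-cycle are distributed as twice a draw from $\alpha_1$. Hence $\sum_j\varphi(\lambda_j)$ differs by $\Omega(n/K)$ between the two cases, and Lemma 3 applies.

**Case 2: $n^{-1/2}\le\varepsilon\le L^{-2}$.** For a small constant $c_1$, put
$$K=\lceil3L\rceil,\qquad m=\lfloor1/(2\varepsilon^2)\rfloor,\qquad r=\lfloor c_1m/K^2\rfloor.$$
Then $r/K\to\infty$ and $m+2r\le n$.

A block is a bipartite graph with $r$ pairs of row nodes and $m$ column nodes. Independently for each pair, draw $\rho\sim\pi_b$. Then draw its rows $x,y\in\{\pm1\}^m$, independently across columns $v$, giving $(x_v,y_v)$ probability $(1+\rho x_vy_v)/4$. An entry $+1$ is an edge.

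Use as many disjoint blocks as fit, and leave the other nodes isolated. The total number of pairs is $T=\Omega(n/K^2)$.

*Indistinguishability.* Fix all edges except those of one pair. As functions of $x$ and $y$, let $f(x)$ and $f'(y)$ be the factors of its two row users, and let $g_v(x_v,y_v)$ be those of the column users.

Let $Q$ be the transcript law when these $m+2$ users instead receive mutually independent uniform values of their variable bits. For each $z$ with $Q(z)>0$, normalize $f$, $f'$ and each $g_v$ to have mean one. Other transcripts have probability zero on every input. The transcript law at correlation $\rho$ is
$$P_\rho(z)=Q(z)\,\mathbb E_{x,y}\Big[f(x)f'(y)\prod_vg_v(x_v,y_v)(1+\rho x_vy_v)\Big],$$
where $x$ and $y$ are now independent and uniform.

Let $\rho$ be complex with $|\rho|=1/2$. Let $B_v$ be the operator on $L^2(\{\pm1\})$ with kernel $g_v(x_v,y_v)(1+\rho x_vy_v)$. The expectation above is $\langle f,(\bigotimes_vB_v)f'\rangle$, so
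$$|P_\rho(z)|\le Q(z)\,\|f\|_2\|f'\|_2\prod_v\|B_v\|.$$

The function $\ln f$ has coordinate differences at most $\varepsilon$, and $\mathbb E\ln f\le0$. The bounded-differences bound on its moment generating function gives $\mathbb Ef^2\le e^{\varepsilon^2m/2}$. The same holds for $f'$.

Next, $g_v=1+O(\varepsilon)$. In the basis $(1,x_v)$ we therefore have $B_v=\operatorname{diag}(1,\rho)+O(\varepsilon)$. The top-left entry is exactly $1+\rho\beta_v$, where $\beta_v=\mathbb E[g_vx_vy_v]=O(\varepsilon)$. For a complex unit vector $a=(a_1,a_2)$ it follows that
$$\|B_va\|^2\le1+2\operatorname{Re}(\rho)\beta_v+O(\varepsilon^2)+O(\varepsilon)|a_2|-\tfrac34|a_2|^2 .$$
The last two terms sum to at most $O(\varepsilon^2)$. Hence, for an absolute constant $C$,
$$\|B_v\|\le1+\operatorname{Re}(\rho)\beta_v+C\varepsilon^2=(1+C\varepsilon^2)(1+\rho'\beta_v),\qquad\rho'=\frac{\operatorname{Re}\rho}{1+C\varepsilon^2}.$$

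Now $Q(z)\prod_v(1+\rho'\beta_v)$ is itself a transcript law. It arises when the row users receive independent uniform rows and each column user independently receives two uniform signs with correlation $\rho'$. It therefore sums to one, and
$$\sum_z|P_\rho(z)|\le e^{\varepsilon^2m/2}(1+C\varepsilon^2)^m=O(1).$$
By Lemma 2, changing the prior of one pair moves the transcript law by $O(n^{-2})$. Changing all pairs moves it by $O(1/n)$.

*Spectral separation.* A block has biadjacency matrix $(\mathbf 1\mathbf 1^\top+X)/2$, where $X$ is its $2r\times m$ sign matrix. Its positive adjacency eigenvalues are the nonzero singular values of this biadjacency matrix.

Given the correlations, the columns of $X$ are independent and $O(1)$-sub-Gaussian. Their covariance $\Sigma$ has eigenvalues $1\pm\rho\in[3/4,5/4]$, two for each pair. The covariance estimate [21, Theorem 4.7.1] gives
$$\mathbb E\|XX^\top/m-\Sigma\|=O\big(\sqrt{r/m}\big).$$
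By Weyl's inequality, the singular values of $X/2$ differ from the sorted *nominal values* $\frac12\sqrt{m(1\pm\rho)}$ by $O(\sqrt r)$ in expectation.

Let $Z$ consist of $(-\infty,0]$ and all nominal values possible under $\pi_1$. Put
$$\tau=\frac{\sqrt m}{40K},\qquad\varphi(s)=\min\{\tau,\operatorname{dist}(s,Z)\}.$$
Under $\pi_1$, the sum of $\varphi$ over nominal values is zero. Each good pair contributes at least $\tau$, so under $\pi_0$ the sum is at least $T\tau/7$ with probability $1-o(1)$.

By (9), passing from nominal values to true eigenvalues changes the sum by $O(r^{3/2}+\sqrt m)$ per block in expectation. This is $(O(\sqrt{c_1})+o(1))\,r\tau$. For small $c_1$, Markov's inequality bounds the total change by $T\tau/21$ with probability at least $0.95$.

Lemma 3 applies with $\Gamma=T\tau/21=\Omega(n/(\varepsilon L^3))$. ∎

### A.10 Proof of Theorem 8

Every $\varepsilon$-private mechanism on one bit with $\varepsilon\le1$ is a post-processing of randomized response with parameter $1$ [12]. We may thus assume the estimator sees independent signs with means $\kappa(2a_{ij}-1)$, where $\kappa=\tanh(1/2)<1/2$.

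For a small constant $c_2$, put
$$N=\lfloor n/2\rfloor,\quad K=\lceil3L\rceil,\quad p=c_2/K^2,\quad a=(2N)^{-1/2},\quad r=\lfloor p^2N/(2L)\rfloor.$$
Draw independent $\rho_l\sim\pi_b$ and uniform $u_l,v_l\in\{\pm1\}^N$, and set
$$S=a\sum_{l=1}^r\rho_lu_lv_l^\top .$$
Generate an $N\times N$ bipartite graph with independent edges of probabilities $p+S_{ij}$, truncated to $[0,1]$.

By Hoeffding's inequality, $|S_{ij}|\le p/2$ except with probability $2e^{-4p^2N/r}\le2n^{-8}$. The same holds when one term of $S$ is omitted.

*Indistinguishability.* Fix all terms of $S$ but one. Except with probability $O(n^{-6})$, their sum has entries of modulus at most $p/2$. No truncation then occurs, whatever the remaining term $a\rho uv^\top$ is.

The observed signs $Y_{ij}$ have means $\mu_{ij}+2\kappa a\rho u_iv_j$ with $|\mu_{ij}|\le\kappa$. Relative to $\rho=0$, their likelihood ratio is
$$\Lambda_\rho=\mathbb E_{u,v}\prod_{i,j}\Big(1+2\kappa a\rho u_iv_j\frac{Y_{ij}-\mu_{ij}}{1-\mu_{ij}^2}\Big).$$
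For complex $|\rho|=1/2$, expanding the square gives
$$\mathbb E_0|\Lambda_\rho|^2=\mathbb E\prod_{i,j}(1+w_{ij}s_it_j),$$
where the $s_i,t_j$ are independent uniform signs and $0\le w_{ij}\le a^2$. Every monomial in these signs has nonnegative mean, so raising each $w_{ij}$ to $a^2$ can only increase the expression. Therefore
$$\mathbb E_0|\Lambda_\rho|^2\le\mathbb E\exp\Big(a^2\sum_is_i\sum_jt_j\Big)\le(1-a^4N^2)^{-1/2}\le2.$$
By Cauchy–Schwarz, Lemma 2 applies. Changing the $r$ priors one at a time moves the law of the observations by $O(1/n)$.

*Spectral separation.* Put $\tau=aN/(8K)$. With probability $1-o(1)$ the following hold.

- No truncation occurs, so the biadjacency matrix is $p\mathbf 1\mathbf 1^\top+S+W$, where $W$ is the centered sampling noise.
- The $N\times r$ sign matrices $(u_l)$ and $(v_l)$ have all singular values in $\sqrt N\pm O(\sqrt r)$ [21, Theorem 4.6.1]. Hence the top $r$ singular values of $S$ are within $O(\sqrt r)=o(\tau)$ of the sorted values $aN\rho_l$.
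- $\|W\|=O(\sqrt{Np})$. Here we use [14, Theorem 5.2]: if edges are independent with probabilities at most $d/n$ and $d\ge\ln n$, then $\|A-\mathbb EA\|=O(\sqrt d)$ with probability at least $1-1/n$. For small $c_2$ we get $\|W\|\le\tau/50$.

Let
$$Z=(-\infty,\tau]\cup aN\operatorname{supp}\pi_1,\qquad\varphi(s)=\min\{\tau,\operatorname{dist}(s,Z)\}.$$
The sum $\sum_l\varphi(aN\rho_l)$ is zero under $\pi_1$. Under $\pi_0$ it is at least $r\tau/7$ with probability $1-o(1)$.

Passing to the top $r$ singular values of $S+W$ changes this sum by at most $(1/50+o(1))r\tau$. The remaining singular values are at most $\|W\|\le\tau$ and contribute nothing. By (9), adding $p\mathbf 1\mathbf 1^\top$ changes the sum by $O(\sqrt N)=o(r\tau)$.

Lemma 3 applies with $\Gamma=r\tau/21=\Omega(n^{3/2}/L^6)$. ∎
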